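# A one-pass reduction from generalized linear bandits to linear bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized linear bandits with bounded rewards, such as logistic bandits. We introduce the Tangent Reduction, which uses $O(d^2)$ memory and turns a black-box linear bandit algorithm into a generalized linear one. The regret is multiplied by a factor arbitrarily close to $1$ and increased by a term polylogarithmic in the horizon $n$. We deduce a one-pass algorithm with leading regret term $O(d\log(nS)\sqrt{V_n})$, where $S$ bounds the norm of the parameter and $V_n$ is the total variance of the optimal arms. Earlier one-pass bounds were polynomial in $S$. With $K$ arms per round and arbitrary oblivious contexts, we improve the leading term to $\sqrt{dV_n}$ up to logarithmic factors.

## 1 Introduction

Guarantees for contextual bandits are usually proved for linear rewards and then rebuilt, one at a time, for nonlinear links. The rebuilt versions tend to need more memory, stronger assumptions or larger leading factors. Our goal is to make this transfer automatic.

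At each round $t=1,\ldots,n$, the learner receives a nonempty compact set $\mathcal X_t$ of arms in the unit ball of $\mathbb R^d$. It plays $X_t\in\mathcal X_t$ and gets a reward
$$
y_t\sim\pi_{a_t},\qquad a_t=X_t^\top\theta^\star,\qquad \pi_a(dy)\propto e^{ay}\nu(dy).
$$
Here $\theta^\star$ is unknown, and $\nu$ is a known law on $[0,1]$ that is not a point mass. We write $\mu(a)$ for the mean of $\pi_a$. Its variance is the derivative $\dot\mu(a)\in(0,1/4]$. The uniform law on $\{0,1\}$ gives the logistic bandit. The sets $\mathcal X_t$ may depend on the past, and we call them *oblivious* when they are fixed in advance. With $a_t^\star=\max_{x\in\mathcal X_t}x^\top\theta^\star$, the regret is
$$
R_n=\sum_{t=1}^n\big(\mu(a_t^\star)-\mu(a_t)\big).
$$
Regret bounds involve a number $S\ge\max(1,\|\theta^\star\|)$, an upper bound $\kappa$ on $1/\dot\mu(x^\top\theta^\star)$ over all offered arms, and $V_n=\sum_{t\le n}\dot\mu(a_t^\star)$. The constant $\kappa$ can be exponential in $S$.

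Filippi et al. (2010) obtained a regret of order $\kappa d\sqrt n$, up to logarithms. For the logistic link, Faury et al. (2020) moved $\kappa$ to a lower-order term, and Abeille et al. (2021) identified $d\sqrt{V_n}$ as the optimal leading order. Lee et al. (2024) and Sawarni et al. (2024) removed the polynomial factors in $S$ from that term. All these algorithms store the observations and solve batch likelihood problems.

One-pass algorithms discard each observation after a recursive update. That of Jun et al. (2017) pays $\kappa$ in the leading term. Those of Faury et al. (2022) and Zhang et al. (2025) pay a power of $S$ instead, and Zheng et al. (2026) treat heavy-tailed rewards. The closest result is due to Lee and Oh (2025), for multinomial logit models. Their confidence radius still has a term linear in $S$, which becomes negligible only when $\log n$ is large in terms of $S$. To our knowledge, it was open whether one pass suffices to match the leading term of the batch methods.

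A second gap concerns finite sets of arms. For linear rewards, the regret is of order $\sqrt{dn}$, up to logarithms, for any oblivious contexts (Auer, 2002; Chu et al., 2011). The generalized linear versions we know require independent, identically distributed contexts (Li et al., 2017; Jun et al., 2021) or a fixed set of arms (Mason et al., 2022).

We close both gaps with one reduction. A rough recursive estimator, the *pilot*, supplies a point at which to linearize the link. When the pilot is too uncertain, we explore. Otherwise a linear bandit algorithm chooses the arm and receives a linearized reward.

This reward is biased, and a black box need not be robust to bias. However, the bias is quadratic in the error of the pilot, so removing it by a change of measure costs the fourth power of that error. The squared errors have a logarithmic sum, which lets us make the sum of their fourth powers as small as we wish. The linear algorithm then cannot tell its input from an exact linear bandit.

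Section 2 presents the reduction and its guarantee, Theorem 1. Section 3 derives the two one-pass bounds, Theorems 5 and 6. Section 4 proves Theorem 1, and Section 5 discusses limitations.

## 2 Tangent Reduction algorithm

We build the algorithm in Section 2.1, compare it with earlier schemes in Section 2.2, and state its guarantee in Section 2.3. Throughout, $n\ge3$ and $\delta\in(0,1)$. We set
$$
\ell=\log(1/\delta),\quad L=d\log(1+n)+\ell,\quad \lambda=36(1+L/S),\quad \beta=4\lambda S^2=144\,S(S+L).
$$

### 2.1 Construction of the algorithm

The third central moment of $\pi_a$ is $\ddot\mu(a)$. Since rewards lie in $[0,1]$, the link is self-concordant in the sense of Bach (2010):
$$
|\ddot\mu|\le\dot\mu,\qquad\text{hence}\qquad \dot\mu(b)\le e^{|a-b|}\dot\mu(a)\quad\text{for all }a,b. \tag{1}
$$
Let $u$ be a guess of $a$ and let $y\sim\pi_a$. By (1), the working response of Nelder and Wedderburn (1972),
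$$
u+\frac{y-\mu(u)}{\dot\mu(u)},
$$
has mean $a+O((a-u)^2)$ as $u\to a$. We use it to imitate the following problem.

A *linear instance* with parameter $\theta$ and noise level $\varsigma$ lasts at most $n$ rounds. In round $j$, the environment reveals a weight $v_j\in(0,1/4]$ and a nonempty compact subset $\mathcal A_j$ of the unit ball, on which $x^\top\theta$ varies by at most $1$. The learner plays $x_j\in\mathcal A_j$ and observes
$$
z_j=v_jx_j^\top\theta+\xi_j.
$$
Given the past and $x_j$, the noise $\xi_j$ is centered, lies in an interval of length $\varsigma$, and has variance at most $\varsigma v_j$. The regret and the total weight are
$$
R^{\rm lin}=\sum_jv_j\max_{x\in\mathcal A_j}(x-x_j)^\top\theta,\qquad W=\sum_jv_j.
$$
The environment may randomize and adapt to the past. The instance is *oblivious* if the number of rounds, the pairs $(v_j,\mathcal A_j)$, and the law of $\xi_j$ as a function of $x_j$ are all drawn before the game starts.

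This is an ordinary linear bandit with features $v_jx$ and bounded noise. The weights are extra information that an algorithm may ignore. A game that stops early can be padded with rounds offering only the arm $0$, which add no regret.

Let $\mathsf{Lin}$ be any algorithm for this problem, defined on all input sequences.

---

**Algorithm 1: Tangent Reduction**

1. *Initialization:* choose $\varepsilon\in(0,1/12]$ and a version, *shared* or *split*. Set $\theta_1=0$ and $P_1=I/\lambda$.
2. *Iteration:* for $t=1,\ldots,n$, do the following.

   (a) Compute the widths $\omega_t(x)=\sqrt{\beta\,x^\top P_tx}$ and the plausible arms
   $$
   \mathcal A_t=\Big\{x\in\mathcal X_t:\ x^\top\theta_t+\omega_t(x)\ge\max_{x'\in\mathcal X_t}\big(x'^\top\theta_t-\omega_t(x')\big)\Big\}.
   $$
   Set $\bar\omega_t=\max_{x\in\mathcal A_t}\omega_t(x)$ and $\bar u_t=\max_{x\in\mathcal A_t}x^\top\theta_t$. Once $X_t$ is chosen, write $u_t=X_t^\top\theta_t$.

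   (b) If $\bar\omega_t>\varepsilon$, *explore*: play an arm $X_t\in\mathcal A_t$ of width $\bar\omega_t$.

   (c) Otherwise, *delegate*: give $v_t=\dot\mu(\bar u_t)$ and $\mathcal A_t$ to $\mathsf{Lin}$, play its choice $X_t$, and return to it
   $$
   z_t=v_t\Big(u_t+\frac{y_t-\mu(u_t)}{\dot\mu(u_t)}\Big).
   $$

   (d) If the round was an exploration round, or if the version is shared, update the pilot:
   $$
   P_{t+1}^{-1}=P_t^{-1}+\frac{\dot\mu(u_t)}{6S}X_tX_t^\top,\qquad
   \theta_{t+1}=\theta_t+P_{t+1}X_t\big(y_t-\mu(u_t)\big).
   $$
   Otherwise leave the pilot unchanged.

---

### 2.2 Comparison with earlier schemes

The pilot is the extended Kalman filter of Fahrmeir (1992), with its curvature term divided by $6S$. This damping makes its confidence ellipsoid valid under any design, without projection. It also makes the ellipsoid too large by a power of $S$, but that only affects the additive term of our bounds.

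Refining a preliminary estimate by one Newton step goes back to Le Cam (1956). In bandits, Faury et al. (2022), Sawarni et al. (2024) and Lee and Oh (2025) use warm-up rounds to localize the parameter, and then analyze a particular estimator. The new ingredient here is the change of measure, which replaces that second analysis and leaves $\mathsf{Lin}$ arbitrary. Hanna et al. (2023) give a different reduction, within linear models, from stochastic contexts to fixed arms.

The reduction stores $O(d^2)$ numbers. By the Sherman–Morrison formula, step (d) takes $O(d^2)$ operations. With $K$ arms, step (a) takes $O(Kd^2)$, as does the choice of an optimistic arm in a linear bandit. The algorithm never uses $\kappa$.

### 2.3 The regret bound for the Tangent Reduction

Let $\mathcal C$ be the class of linear instances with parameter $\theta^\star$ and noise level $e^{8\varepsilon}<2$. If every $\mathcal X_t$ has at most $K$ arms, we restrict $\mathcal C$ to instances with at most $K$ arms per round. If the $\mathcal X_t$ are oblivious and the version is split, we restrict it to oblivious instances. Define
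$$
B=\begin{cases}2\beta\varepsilon^2&\text{(shared)},\\ n\varepsilon^4/4&\text{(split)},\end{cases}
\qquad
\eta=4B+4\sqrt{B\ell}+2\varepsilon^2\ell,
\qquad
\Gamma=\Big(4\kappa+\frac{11}{\varepsilon}\Big)\beta^2.
$$

**Theorem 1.** *Algorithm 1 has the following two properties.*

*(i) If $\mathsf{Lin}$ has expected regret at most $r$ on every instance of $\mathcal C$, then*
$$
\mathbb E[R_n]\le e^{3\varepsilon+\eta}\,r+\Gamma+2\delta n.
$$

*(ii) Let $f$ be nondecreasing. If $\mathsf{Lin}$ satisfies $R^{\rm lin}\le f(W)$ with probability at least $1-\delta'$ on every instance of $\mathcal C$, then*
$$
R_n\le e^{3\varepsilon}f(2V_n)+\Gamma
$$
*with probability at least $1-2\delta-e^\eta\delta'$.*

The multiplicative loss can be made arbitrarily small.

**Corollary 2.** *Let $\alpha\in(0,1]$. Run the shared version with $\delta=1/n$ and $\varepsilon=\alpha/(12\sqrt{\beta\log n})$. The noise level of $\mathcal C$ is then at most $1+\alpha$, and under the assumption of (i),*
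$$
\mathbb E[R_n]\le(1+\alpha)\,r+4\kappa\beta^2+\frac{132}{\alpha}\beta^{5/2}\sqrt{\log n}+2.
$$

**Proof.** We have $\ell\ge1$, $\beta\ge144$ and $B=\alpha^2/(72\ell)$. Hence $\varepsilon\le\alpha/144$ and
$$
3\varepsilon+\eta\le\alpha\Big(\frac1{48}+\frac1{18}+\frac4{\sqrt{72}}+\frac1{72\beta}\Big)\le\alpha\log2.
$$
Also $8\varepsilon\le\alpha\log 2$. Both claims follow from $2^\alpha\le1+\alpha$. ∎

The parameter of the linear instance is $\theta^\star$ itself. Any structure that $\mathsf{Lin}$ exploits in it, such as sparsity or low rank, is therefore preserved. Some additive dependence on the nonlinearity is unavoidable: for logistic bandits, no bound polynomial in $d$ and polynomially sublinear in $n$ holds uniformly in $S$ (Dong et al., 2019).

## 3 One-pass algorithms

We now choose two linear algorithms that use the weights and depend on $S$ only through a logarithm.

### 3.1 Choice of the linear algorithms

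Fix $\Lambda\ge1$ and put $J=d\log(1+nS^2)$. A *ridge state* is a pair $(G,b)$, initially $(S^{-2}I,0)$. It defines an estimate $\hat\theta=G^{-1}b$ and a width $s(x)=\sqrt\Lambda\,\|x\|_{G^{-1}}$. Feeding it an observation $(v,x,z)$ means setting
$$
c=\min\{1,1/s(x)\},\qquad G\leftarrow G+cv\,xx^\top,\qquad b\leftarrow b+cz\,x. \tag{2}
$$
Uncertain observations are down-weighted as in He et al. (2022) and Zhou and Gu (2022).

The *optimistic algorithm*, a weighted form of that of Abbasi-Yadkori et al. (2011), keeps one ridge state. It plays a maximizer of $x^\top\hat\theta+13s(x)$ and feeds every observation to the state.

**Proposition 3.** *On any linear instance with $\|\theta\|\le S$ and noise level at most $2$, the optimistic algorithm satisfies $R^{\rm lin}\le37\sqrt{\Lambda JW}$ with probability at least $1-e^{2J-\Lambda}$.*

The *layered algorithm*, a weighted form of those of Auer (2002) and Chu et al. (2011), keeps $m=\lceil\log_2n\rceil$ ridge states, with estimates $\hat\theta_i$ and widths $s_i$. In round $j$ it sets $\mathcal B_1=\mathcal A_j$ and goes through $i=1,\ldots,m$:

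- If some $x\in\mathcal B_i$ has $4s_i(x)>2^{-i}$, it plays the first such arm, feeds the observation to state $i$ only, and ends the round.
- Otherwise it sets $\mathcal B_{i+1}=\{x\in\mathcal B_i:\ x^\top\hat\theta_i\ge\max_{x'\in\mathcal B_i}x'^\top\hat\theta_i-2^{1-i}\}$.

If all layers are passed, it plays any arm of $\mathcal B_{m+1}$ and discards the observation.

**Proposition 4.** *On any oblivious linear instance with $\|\theta\|\le S$, noise level at most $2$ and at most $K$ arms per round, the layered algorithm satisfies $R^{\rm lin}\le128\sqrt{\Lambda JW}+1$ with probability at least $1-2Kn^2e^{-\Lambda}$.*

Both propositions adapt standard linear arguments. They are proved in Appendix B.

### 3.2 Regret bounds with high probability

**Theorem 5.** *Run the shared version with $\varepsilon=1/(12S)$, and let $\mathsf{Lin}$ be the optimistic algorithm with $\Lambda=27(J+\ell)$. For arbitrary, possibly adaptive, sets $\mathcal X_t$, with probability at least $1-3\delta$,*
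$$
R_n\le360\sqrt{J(J+\ell)V_n}+(4\kappa+132S)\beta^2.
$$
*The algorithm stores $O(d^2)$ numbers and processes each observation in $O(d^2)$ operations.*

**Proof.** Since $L\ge1$, we have $B=2(1+L/S)\le4L$. Thus $\eta\le25L\le25(J+\ell)$ and $e^\eta e^{2J-\Lambda}\le\delta$. Apply Theorem 1(ii) with Proposition 3, and use $37e^{1/4}\sqrt{54}\le360$. ∎

For $\delta=1/n$, the leading term is $O(d\log(nS)\sqrt{V_n})$ with a universal constant. This is the order that Lee et al. (2024) reach with the batch likelihood.

The norm bound need not be known. Take $S=\log n$ and $\delta=1/n$. If $\|\theta^\star\|\le\log n$, Theorem 5 applies with $\kappa=e^{\|\theta^\star\|}/\dot\mu(0)$, by (1). Otherwise $R_n\le n<e^{\|\theta^\star\|}$. So for every $\theta^\star\in\mathbb R^d$, with probability at least $1-3/n$,
$$
R_n=O\Big(d\log n\,\sqrt{V_n}+\frac{e^{\|\theta^\star\|}}{\dot\mu(0)}\,d^2\log^5n\Big).
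$$

**Theorem 6.** *Suppose the sets $\mathcal X_t$ are oblivious and have at most $K$ arms. Run the split version with $\varepsilon=n^{-1/4}/12$, and let $\mathsf{Lin}$ be the layered algorithm with $\Lambda=\log(6Kn^2/\delta^2)$. With probability at least $1-3\delta$,*
$$
R_n\le233\sqrt{d\,V_n\log(1+nS^2)\log(6Kn^2/\delta^2)}+\big(4\kappa+133\,n^{1/4}\big)\beta^2.
$$
*The algorithm stores $O(d^2\log n)$ numbers and takes $O(Kd^2\log n)$ operations per round.*

**Proof.** Here $B=1/(4\cdot12^4)$, so $\eta\le1+\ell$ and $e^\eta\cdot2Kn^2e^{-\Lambda}\le\delta$. Apply Theorem 1(ii) with Proposition 4, and use $128\sqrt2\,e^{1/4}\le233$. ∎

Since $V_n\ge n/\kappa$, we have $2n^{1/4}\beta^2\le\sqrt{V_n}+\sqrt\kappa\,\beta^4$. Up to a universal constant, the bound of Theorem 6 is therefore its first term plus a quantity polylogarithmic in $n$. That first term is optimal up to logarithms in the worst case, because orthonormal arms give a $d$-armed bandit.

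## 4 The proof of Theorem 1

Section 4.1 controls the pilot and Section 4.2 the exploration rounds. Section 4.3 turns the delegated rounds into a linear instance, and Section 4.4 concludes. We write
$$
\Delta_t=a_t-u_t,\quad \zeta_t=y_t-\mu(a_t),\quad D_t=\Delta_t\big(\mu(a_t)-\mu(u_t)\big),\quad \Phi_t=\|\theta^\star-\theta_t\|^2_{P_t^{-1}}.
$$
The symbol $\mathbb E_t$ denotes expectation given everything that precedes the draw of $y_t$. Thus $\mathbb E_t\zeta_t=0$, $\mathbb E_t\zeta_t^2=\dot\mu(a_t)$ and $|\zeta_t|\le1$.

### 4.1 Bounding the error of the pilot

Let $\mathcal U$ be the set of rounds in which the pilot is updated. Define
$$
\sigma=\inf\Big\{t\le n+1:\ \Phi_t+\sum_{s\in\mathcal U,\,s<t}D_s>\beta\Big\},\qquad\inf\emptyset=\infty.
$$
Whether $t<\sigma$ is determined before round $t$. The next two lemmas are proved in Appendix A.

**Lemma 7.** *In every round,*
$$
\max\{\dot\mu(a_t),\dot\mu(u_t)\}\,\Delta_t^2\le(1+|\Delta_t|)D_t
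\qquad\text{and}\qquad
\dot\mu(a_t)\le3\dot\mu(u_t)+2D_t.
$$

**Lemma 8.** *We have $\mathbb P(\sigma=\infty)\ge1-\delta$. On the event $\{\sigma=\infty\}$,*
$$
\sum_{t\in\mathcal U}\dot\mu(a_t)\,\omega_t(X_t)^2\le\beta^2.
$$

For $t<\sigma$, the Cauchy–Schwarz inequality gives $|x^\top(\theta^\star-\theta_t)|\le\omega_t(x)$ for all $x$. Hence $\mathcal A_t$ contains the optimal arms. By the definition of $\mathcal A_t$, all $x,x'\in\mathcal A_t$ then satisfy
$$
|(x-x')^\top\theta_t|\le2\bar\omega_t,\qquad |(x-x')^\top\theta^\star|\le4\bar\omega_t. \tag{3}
$$

### 4.2 Bounding the regret of the exploration rounds

**Lemma 9.** *On $\{\sigma=\infty\}$, the exploration rounds contribute at most $\Gamma$ to $R_n$.*

**Proof.** Consider such a round and let $\omega=\omega_t(X_t)=\bar\omega_t>\varepsilon$. By (3), $a_t^\star-a_t\le4\omega$. If $\omega\le1/4$, then (1) gives
$$
\mu(a_t^\star)-\mu(a_t)\le4e\,\dot\mu(a_t)\,\omega\le\frac{11}\varepsilon\,\dot\mu(a_t)\,\omega^2.
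$$
If $\omega>1/4$, then $\dot\mu\le1/4$ gives
$$
\mu(a_t^\star)-\mu(a_t)\le\omega\le4\omega^2\le4\kappa\,\dot\mu(a_t)\,\omega^2.
$$
Every exploration round belongs to $\mathcal U$, so Lemma 8 bounds the sum by $\Gamma$. ∎

### 4.3 Changing the measure in the delegated rounds

Let $\mathcal T$ be the set of delegated rounds $t<\sigma$. For $t\in\mathcal T$, all plausible arms have width at most $\varepsilon$. Together with (3), this yields
$$
|\Delta_t|\le\varepsilon,\qquad|u_t-\bar u_t|\le2\varepsilon,\qquad|a_t-\bar u_t|\le3\varepsilon,\qquad|a_t^\star-\bar u_t|\le\varepsilon. \tag{4}
$$
Define the normalized linearization error
$$
\tau_t=\frac{\mu(u_t)+\dot\mu(u_t)\Delta_t-\mu(a_t)}{\dot\mu(a_t)}.
$$
Taylor's formula and (1) give
$$
|\tau_t|\le\tfrac12e^\varepsilon\Delta_t^2\le\Delta_t^2\le\varepsilon^2. \tag{5}
$$

Let $\mathbb Q$ be the law of the whole interaction when, in each round $t\in\mathcal T$, the reward is drawn from
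$$
\big(1+\tau_t(y-\mu(a_t))\big)\,\pi_{a_t}(dy) \tag{6}
$$
and nothing else is changed. The density in (6) is positive and integrates to $1$. The laws $\mathbb P$ and $\mathbb Q$ are therefore equivalent, with
$$
Z:=\frac{d\mathbb P}{d\mathbb Q}=\prod_{t\in\mathcal T}(1+\tau_t\zeta_t)^{-1}.
$$

**Lemma 10.** *Under $\mathbb Q$, the rounds of $\mathcal T$ form a game between $\mathsf{Lin}$ and an instance of $\mathcal C$.*

**Proof.** The environment of this instance simulates the generalized linear bandit and Algorithm 1. It uses (6) in delegated rounds and ends the game at time $\sigma$.

The mean of (6) is $\mu(a_t)+\tau_t\dot\mu(a_t)=\mu(u_t)+\dot\mu(u_t)\Delta_t$. The conditional mean of $z_t$ is thus exactly
$$
v_t(u_t+\Delta_t)=v_tX_t^\top\theta^\star.
$$
By (1) and (4), $v_t/\dot\mu(u_t)\le e^{2\varepsilon}$ and $\dot\mu(a_t)\le e^{3\varepsilon}v_t$. So $z_t$ lies in an interval of length $e^{2\varepsilon}$, and its conditional variance is at most
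$$
e^{4\varepsilon}(1+\varepsilon^2)\dot\mu(a_t)\le e^{8\varepsilon}v_t.
$$
Moreover $\mathcal A_t\subset\mathcal X_t$, and $x^\top\theta^\star$ varies by at most $4\varepsilon\le1$ on $\mathcal A_t$.

Now suppose the version is split and the sets $\mathcal X_t$ are oblivious. The pilot sees only exploration rounds, and these depend only on the pilot and the sets $\mathcal X_t$. Its whole trajectory can therefore be drawn before the game starts. This fixes $\sigma$, $\mathcal T$, the pairs $(v_t,\mathcal A_t)$, and the law of $z_t$ as a function of $X_t$. The instance is oblivious. ∎

**Lemma 11.** *We have $\mathbb P(Z>e^\eta)\le\delta$.*

**Proof.** We first show that, on every trajectory,
$$
\sum_{t\in\mathcal T}\dot\mu(a_t)\tau_t^2\le B. \tag{7}
$$
In the split version this follows from (5) and $\dot\mu\le1/4$. In the shared version, $\mathcal T\subset\mathcal U$. If $\mathcal T$ is nonempty, let $t_0$ be its last round. As $t_0<\sigma$, the $D_t$ of the earlier rounds sum to at most $\beta$. Lemma 7 and (4) give
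$$
\sum_{t\in\mathcal T}\dot\mu(a_t)\Delta_t^2\le(1+\varepsilon)\beta+\varepsilon^2/4\le2\beta.
$$
Since $\tau_t^2\le\varepsilon^2\Delta_t^2$, we obtain (7).

Next, let $1\le p\le1/(2\varepsilon^2)$ and $|x|\le\varepsilon^2$. We use $\log(1+x)\ge x-x^2$, and then $e^w\le1+w+w^2$ with $w=-px+px^2$, which satisfies $|w|\le\frac32p|x|\le1$. This gives
$$
(1+x)^{-p}\le1-px+4p^2x^2.
$$
Hence $\mathbb E_t(1+\tau_t\zeta_t)^{-p}\le\exp(4p^2\dot\mu(a_t)\tau_t^2)$ for $t\in\mathcal T$. The partial products of $(1+\tau_t\zeta_t)^{-p}\exp(-4p^2\dot\mu(a_t)\tau_t^2)$ over $\mathcal T$ form a supermartingale under $\mathbb P$. By (7), $\mathbb E[Z^p]\le e^{4p^2B}$, and Markov's inequality yields
$$
\mathbb P\big(\log Z>4pB+\ell/p\big)\le\delta.
$$
Choose for $p$ the point of $[1,1/(2\varepsilon^2)]$ closest to $p_0=\sqrt{\ell/(4B)}$. Then $4pB+\ell/p$ is at most

- $4B+2\sqrt{B\ell}$ if $p_0<1$;
- $4\sqrt{B\ell}$ if $p=p_0$;
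- $2\sqrt{B\ell}+2\varepsilon^2\ell$ if $p_0>1/(2\varepsilon^2)$.

Each of these is at most $\eta$. ∎

### 4.4 Proof of Theorem 1

The regret and total weight of the game in Lemma 10 are
$$
R^{\rm lin}=\sum_{t\in\mathcal T}v_t(a_t^\star-a_t),\qquad W=\sum_{t\in\mathcal T}v_t.
$$
For $t\in\mathcal T$, (1) and (4) show that $\dot\mu\le e^{3\varepsilon}v_t$ on $[a_t,a_t^\star]$ and that $v_t\le2\dot\mu(a_t^\star)$. With Lemma 9, we obtain on $\{\sigma=\infty\}$
$$
R_n\le e^{3\varepsilon}R^{\rm lin}+\Gamma,\qquad W\le2V_n. \tag{8}
$$

Let $\Omega_0=\{\sigma=\infty,\ Z\le e^\eta\}$. Lemmas 8 and 11 give $\mathbb P(\Omega_0)\ge1-2\delta$. For any nonnegative random variable $F$,
$$
\mathbb E[F\mathbf 1_{\Omega_0}]=\mathbb E_{\mathbb Q}[ZF\mathbf 1_{\Omega_0}]\le e^\eta\,\mathbb E_{\mathbb Q}[F]. \tag{9}
$$

For (i), take $F=R^{\rm lin}$, so that $\mathbb E_{\mathbb Q}[F]\le r$ by Lemma 10. We then use (8) and (9) on $\Omega_0$, and $R_n\le n$ outside it.

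For (ii), take for $F$ the indicator of $\{R^{\rm lin}>f(W)\}$, so that $\mathbb E_{\mathbb Q}[F]\le\delta'$ by Lemma 10. By (9), with probability at least $1-2\delta-e^\eta\delta'$, the event $\Omega_0$ occurs and $R^{\rm lin}\le f(W)$. The claim follows from (8) and the monotonicity of $f$. ∎

## 5 Conclusion and future work

For bounded rewards, generalized linear bandits are no harder than linear bandits to leading order in regret, and they need only $O(d^2)$ extra memory. In particular, one pass is compatible with a leading term that is logarithmic in the norm of the parameter. The $\sqrt d$ rate for finitely many arms also holds without any distributional assumption on oblivious contexts.

The reduction has limits. The guarantee of the linear algorithm must allow bounded martingale noise and changing sets of arms, so analyses specific to Gaussian noise do not transfer. Our additive term carries powers of $S$ that the batch method of Lee et al. (2024) avoids, and the numerical constants have not been optimized. We do not know whether obliviousness can be preserved with an overhead $\Gamma$ that is polylogarithmic in $n$.

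Unbounded rewards, as in Poisson regression, and vector-valued links, as in the multinomial logit model, are natural next cases.

## Appendix A Details for the proof of Theorem 1

Both appendices use Ville's inequality: a nonnegative supermartingale started at $1$ ever exceeds $1/\delta$ with probability at most $\delta$.

**Proof of Lemma 7.** We integrate (1) from either endpoint of the segment between $u_t$ and $a_t$ and get
$$
|\mu(a_t)-\mu(u_t)|\ge\max\{\dot\mu(a_t),\dot\mu(u_t)\}\big(1-e^{-|\Delta_t|}\big).
$$
The first claim follows from $1-e^{-x}\ge x/(1+x)$ for $x\ge0$. For the second, if $|\Delta_t|\le1$ then $\dot\mu(a_t)\le e\,\dot\mu(u_t)$. If $|\Delta_t|>1$, the first claim gives $\dot\mu(a_t)\le2D_t$. ∎

**Proof of Lemma 8.** We use the quadratic identity of Hazan et al. (2007) and absorb the martingale part into the negative drift. De Vilmarest and Wintenberger (2019) argue in this way for the extended Kalman filter, in the rounds where $|\Delta_t|$ is small. With damping, the argument covers all rounds before $\sigma$.

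Put $\rho_t=X_t^\top P_tX_t\le1/\lambda\le1/36$. An update multiplies $\det P_t^{-1}$ by $1+\dot\mu(u_t)\rho_t/(6S)$, and $P_{n+1}^{-1}\preceq(\lambda+n)I$. Since $x\le2\log(1+x)$ on $[0,1]$,
$$
\sum_{t\in\mathcal U}\dot\mu(u_t)\rho_t\le12\,Sd\log(1+n). \tag{10}
$$

Let $t\in\mathcal U$ with $t<\sigma$. Then $\lambda\|\theta^\star-\theta_t\|^2\le\Phi_t\le4\lambda S^2$, so $|\Delta_t|\le2S$. Lemma 7 gives
$$
\max\{\dot\mu(a_t),\dot\mu(u_t)\}\,\Delta_t^2\le3SD_t. \tag{11}
$$
Expanding the update, we find
$$
\Phi_{t+1}=\Phi_t+\frac{\dot\mu(u_t)}{6S}\Delta_t^2-2\Delta_t\big(y_t-\mu(u_t)\big)+\big(y_t-\mu(u_t)\big)^2X_t^\top P_{t+1}X_t.
$$
The second term is at most $D_t/2$ by (11). The third equals $-2D_t-2\Delta_t\zeta_t$. Since $P_{t+1}\preceq P_t$ and $(\mu(a_t)-\mu(u_t))^2\le D_t/4$, the last is at most $2\rho_t\zeta_t^2+D_t/(2\lambda)$. Therefore
$$
\Phi_{t+1}-\Phi_t\le-\Big(\frac32-\frac1{2\lambda}\Big)D_t+Y_t,\qquad Y_t=-2\Delta_t\zeta_t+2\rho_t\zeta_t^2. \tag{12}
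$$

We have $|Y_t|\le6S$ and $\mathbb E_tY_t=2\rho_t\dot\mu(a_t)$. By (11),
$$
\mathbb E_tY_t^2\le8(\Delta_t^2+\rho_t^2)\dot\mu(a_t)\le24SD_t+8\rho_t^2\dot\mu(a_t).
$$
Let $h=1/(96S)$. The inequality $e^w\le1+w+w^2$ for $|w|\le1$ yields
$$
\mathbb E_te^{hY_t}\le\exp\Big(h\big(3\rho_t\dot\mu(a_t)+D_t/4\big)\Big).
$$
By Ville's inequality, with probability at least $1-\delta$,
$$
\sum Y_t\le\sum\big(3\rho_t\dot\mu(a_t)+D_t/4\big)+96S\ell,
$$
where the sums run over $t\in\mathcal U$ with $t<\sigma$.

Suppose this event occurs and $\sigma\le n+1$. Lemma 7 gives $3\rho_t\dot\mu(a_t)\le9\rho_t\dot\mu(u_t)+6D_t/\lambda$, and $\frac32-\frac14-\frac{13}{2\lambda}\ge1$. Summing (12) and using (10), we obtain
$$
\Phi_\sigma+\sum_{t\in\mathcal U,\,t<\sigma}D_t\le\lambda S^2+108\,Sd\log(1+n)+96S\ell\le\frac\beta4+108SL\le\beta.
$$
This contradicts the definition of $\sigma$. Hence $\mathbb P(\sigma=\infty)\ge1-\delta$.

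On $\{\sigma=\infty\}$ we have $\sum_{t\in\mathcal U}D_t\le\beta$. Lemma 7 and (10) then give
$$
\sum_{t\in\mathcal U}\dot\mu(a_t)\rho_t\le36SL+2\beta/\lambda\le\beta.
$$
Multiplying by $\beta$ proves the second claim. ∎

## Appendix B Details for the proofs of Theorems 5 and 6

We first record three facts about a ridge state. Suppose it has been fed at most $n$ observations $(v_j,x_j,z_j)$. Let $G_j$ be its matrix just before observation $j$, let $w_j=\sqrt\Lambda\|x_j\|_{G_j^{-1}}$, and let $c_j$ be the factor in (2). Let $G$ be the current matrix and $M=\sum_jc_j\xi_jx_j$.

*Error.* We have $\hat\theta-\theta=G^{-1}(M-S^{-2}\theta)$ and $\|S^{-2}\theta\|_{G^{-1}}\le1$. Since $\Lambda\ge1$,
$$
|x^\top(\hat\theta-\theta)|\le|x^\top G^{-1}M|+s(x). \tag{13}
$$

*Widths.* Put $q_j=c_jv_j\|x_j\|^2_{G_j^{-1}}$. Then $\Lambda q_j=v_j\min(w_j^2,w_j)$, which implies $v_j\min(1,w_j^2)\le\Lambda\min(1,q_j)$. Also $\sum_j\log(1+q_j)=\log\det(S^2G)\le J$. Hence
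$$
\sum_jv_j\min(1,w_j^2)\le2\Lambda J. \tag{14}
$$

*Noise.* For $|g|\le1/2$ we have $|g\xi_j|\le1$, so the conditional expectation of $e^{g\xi_j}$ is at most $e^{2v_jg^2}$. Furthermore $G_j\preceq G$, $c_jw_j\le1$ and $c_j\le1$. Any $h\in\mathbb R^d$ with $\|h\|_G\le\sqrt\Lambda/2$ therefore satisfies
$$
|c_jh^\top x_j|\le\tfrac12\ \text{ for all }j,\qquad 2\sum_jv_j(c_jh^\top x_j)^2\le\Lambda/2. \tag{15}
$$

**Proof of Proposition 3.** Let $\mathcal N$ be a net of the Euclidean ball of radius $S\sqrt\Lambda/4$, with mesh $\sqrt\Lambda/(8\sqrt{S^{-2}+n})$. By the usual volume bound, and since $1+nS^2\ge4$, we may take
$$
|\mathcal N|\le\big(1+4\sqrt{1+nS^2}\big)^d\le e^{2J}.
$$
For $h\in\mathcal N$, let $g_j=c_jh^\top x_j$ when this number lies in $[-1/2,1/2]$, and $g_j=0$ otherwise. The process $\exp\sum_j(g_j\xi_j-2v_jg_j^2)$ is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-e^{2J-\Lambda}$, none of these processes ever exceeds $e^\Lambda$. On this event, (15) shows that at every time
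$$
h^\top M\le3\Lambda/2\qquad\text{for all }h\in\mathcal N\text{ with }\|h\|_G\le\sqrt\Lambda/2.
$$

Suppose $M\ne0$ and let $h^\circ=\frac{\sqrt\Lambda}4G^{-1}M/\|M\|_{G^{-1}}$. As $S^{-2}I\preceq G\preceq(S^{-2}+n)I$, this vector lies in the ball, and some $h\in\mathcal N$ satisfies $\|h-h^\circ\|_G\le\sqrt\Lambda/8$. Then $\|h\|_G\le\sqrt\Lambda/2$ and $h^\top M\ge\frac{\sqrt\Lambda}8\|M\|_{G^{-1}}$. We deduce that $\|M\|_{G^{-1}}\le12\sqrt\Lambda$. By (13), $|x^\top(\hat\theta-\theta)|\le13s(x)$ for all $x$.

By optimism, $\max_{x\in\mathcal A_j}(x-x_j)^\top\theta\le\min(1,26w_j)$. The Cauchy–Schwarz inequality and (14) give
$$
R^{\rm lin}\le26\sum_jv_j\min(1,w_j)\le26\sqrt{2\Lambda JW}\le37\sqrt{\Lambda JW}.\qquad∎
$$

**Proof of Proposition 4.** We condition on the initial draw of the oblivious environment. Generate independent variables $\xi_{j,i}(x)$, for each round $j$, layer $i$ and arm $x\in\mathcal A_j$, with the noise law of $x$ in round $j$. When round $j$ feeds layer $i$, we use $\xi_{j,i}(x_j)$ as its noise. The layer is chosen before the observation, so the law of the game is unchanged.

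Whether a round reaches layer $i$, and with which set $\mathcal B_i$, depends only on the states of the layers below $i$. The decision taken in layer $i$ to play an arm uses that layer's matrix but not its observations. By induction, the rounds and arms fed to layer $i$ are functions of the variables $\xi_{j,i'}(x)$ with $i'<i$. Given these variables, the design of layer $i$ is deterministic and its noises are independent.

Fix a round $j$, a layer $i$ and a nonzero arm $x\in\mathcal A_j$. Let $G$ and $M$ refer to that layer at the start of that round, and take $h=\pm\frac{\sqrt\Lambda}2G^{-1}x/\|x\|_{G^{-1}}$. Given the variables of the lower layers, (15) yields $\mathbb E\,e^{h^\top M}\le e^{\Lambda/2}$. Thus, for each sign, $h^\top M>3\Lambda/2$ has probability at most $e^{-\Lambda}$. By (13), a union bound and $m\le n$, with probability at least $1-2Kn^2e^{-\Lambda}$,
$$
|x^\top(\hat\theta_i-\theta)|\le4s_i(x)\qquad\text{for all rounds }j,\text{ layers }i\text{ and arms }x\in\mathcal A_j.
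$$

We work on this event. When a round passes layer $i$, all arms of $\mathcal B_i$ are estimated within $2^{-i}$. The optimal arm therefore survives, and each arm of $\mathcal B_{i+1}$ is within $4\cdot2^{-i}$ of optimal. So the arms of $\mathcal B_i$ are within $8\cdot2^{-i}$ of optimal for every $i\ge2$. The same holds for $i=1$, since $x^\top\theta$ varies by at most $1$ on $\mathcal A_j$. In particular, the rounds that pass all layers contribute at most $(n/4)\cdot4\cdot2^{-m}\le1$ to the regret.

Let $W_i$ be the total weight of the rounds fed to layer $i$. Their widths exceed $2^{-i}/4$, so (14) gives $W_i\le32\cdot4^i\Lambda J$. For any $q>0$, we split the layers according to whether $2^{-i}\le q$ and obtain
$$
R^{\rm lin}\le1+8\sum_{i=1}^m2^{-i}W_i\le1+8qW+\frac{512\,\Lambda J}q.
$$
If $W=0$ there is nothing to prove. Otherwise, the choice $q=8\sqrt{\Lambda J/W}$ gives the result. ∎
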